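# A Strict Arity Hierarchy for Pfaffian Neural Networks

Claude

*Autonomous unpublished manuscript*

The polynomial VC bounds of Karpinski and Macintyre extend from Pfaffian activation functions of one variable to those of several variables. We ask whether this extension covers any new concepts, and prove that every additional variable does. Let $G$ be the distribution function of an $n$-dimensional normal vector, $n\geqslant2$, that does not split into independent parts. Then $G$ is Pfaffian. For every architecture whose activations are Pfaffian functions of fewer than $n$ variables, there is a finite sample, labeled by a single $G$-node, that no real weights can fit. The function $G$ is not even first-order definable from such activations. Nor is it, on any open set, an explicit or implicit superposition of polynomials and arbitrary $C^\infty$ functions of fewer than $n$ variables.

## INTRODUCTION

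Karpinski and Macintyre [KM97] bounded the VC dimension of networks built from polynomials and univariate Pfaffian activation functions. In their Section 4.7 they point out that the method also handles multivariate Pfaffian activations. The familiar multivariate examples, such as softmax and radial basis functions, are themselves small networks with univariate activations. By Kolmogorov and Arnold [K57; A57], the same is true of every continuous function on a cube, if continuous activations are allowed. This suggests a question.

Can every network with multivariate Pfaffian activations be replaced by a larger one with univariate Pfaffian activations, at least if the weights may be chosen afresh for each finite sample?

We show that it cannot, and that no bounded number of variables suffices. The separating activation is the multivariate normal distribution function. The competing architecture may have any size, any Pfaffian chains and unbounded weights, and it may use quantifiers.

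The question is a version of Hilbert's thirteenth problem. Hilbert and Vitushkin showed by counting that some analytic or smooth functions are not superpositions of equally regular functions of fewer variables (see [V04]). Ostrowski [O20] gave an explicit example, which works because it satisfies no algebraic differential equation; see [FKF20] for this approach applied to networks. Stepanova [S19] constructed differentially algebraic functions of two variables that are not superpositions of univariate analytic functions and addition. The result closest to ours is that of Randriambololona [R05]: the restricted analytic functions of boundedly many variables do not define all restricted analytic functions.

Counting and Ostrowski's criterion do not reach our question. A Pfaffian function satisfies many differential equations and is determined by finitely many constants, while its competitor has as many parameters as it likes. Yarotsky [Y21] showed that a fixed Pfaffian architecture cannot approximate all continuous functions, but we need one Pfaffian function that defeats all architectures.

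Our proof uses abstract derivations to show nondefinability, an idea that comes from [A71; B97; W08]. The derivations obeying the chain rule at a given gate give an ideal in a Lie algebra attached to $G$, in the spirit of differential Galois theory [K85; M01]. We find a nonzero commutator lying in all these ideals. The main work is to keep this structure when the weights tend to infinity.

Section 1 collects the definitions and the algebraic facts. Section 2 proves the main result, and Section 3 applies it to finite samples and to definability. Section 4 treats arbitrary smooth activations.

## 1. THE SETTING

1.1. A *Pfaffian chain* on $\mathbb R^r$ is a sequence of analytic functions $f_1,\dots,f_q$ such that each $\partial f_i/\partial z_s$ is a polynomial in $z,f_1,\dots,f_i$ [K91]. A *Pfaffian function* is a polynomial in $z$ and the members of a chain.

A *term of arity $r$* is built from variables, real constants, $+$, $\cdot$, and Pfaffian functions of at most $r$ variables. The output of a network in the sense of [KM97], with such activations, is a term $\tau(v,w)$ in the inputs $v$ and weights $w$. The fan-in of the polynomials is unrestricted. A *formula of arity $r$* is a Boolean combination of conditions $\tau>0$ and $\tau=0$. An *existential set of arity $r$* is a projection of a set defined by such a formula.

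The real field expanded by all Pfaffian functions is o-minimal [W99]. We use cell decomposition and definable choice as in [D98].

1.2. *The normal distribution function.* Fix $n\geqslant2$ and a centered normal vector $Z$ in $\mathbb R^n$ with positive definite covariance matrix $\Sigma$.

*Assumption.* The graph joining $i$ and $j$ when $\Sigma_{ij}\ne0$ is connected.

Number the coordinates so that each $Z_i$, $i\geqslant2$, is correlated with an earlier one. Write $[i]=\{1,\dots,i\}$. For $S\subseteq[n]$ put

$$G_S(x)=\Pr(Z_i\leqslant x_i\text{ for all }i\in S),\qquad G=G_{[n]}.$$

Let $\partial_S=\prod_{i\in S}\partial_i$. The density $\rho_S=\partial_SG_S$ is a constant multiple of $e^{-Q_S/2}$, where $Q_S=x_S^{\mathsf T}\Sigma_S^{-1}x_S$ and $\Sigma_S$ is the principal submatrix. The forms $Q_S$ are distinct, $Q_S$ has rank $|S|$, and $0=Q_\varnothing\leqslant Q_S\leqslant Q_{[n]}$. Conditioning $Z_i$ on its predecessors gives

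$$Q_{[i]}-Q_{[i-1]}=\ell_i^2,\qquad \partial_{[i-1]}G_{[i]}=\rho_{[i-1]}\,\Phi(\ell_i).\tag{1}$$

Here $\Phi$ is the standard normal distribution function, and $\ell_i$ is a linear form in $x_1,\dots,x_i$. It involves $x_i$ and, if $i\geqslant2$, at least one other variable. In particular, the gradients of $Q_{[1]},\dots,Q_{[n]}$ are linearly independent over $\mathbb R(x)$.

For all $i$ and $S$ we have

$$\Big(x_i+\sum_j\Sigma_{ij}\partial_j\Big)\partial_iG_S=0.$$

This is trivial for $i\notin S$. For $i\in S$, the operator in parentheses kills $\rho_S$ and commutes with integration in the other variables. It therefore also kills $h=\partial_TG_S$ whenever $i\in T$. Inverting $\Sigma_T$ expresses each $\partial_ih$, $i\in T$, through $h$ and the $\partial_jh$, $j\notin T$. So the matrix $Y=(\partial_TG_S)_{T,S}$ satisfies

$$\partial_iY=A_i(x)Y,$$

where the $A_i$ have entries of degree $\leqslant1$ (cf. [KT15]). Listed by decreasing $|T|$, the functions $\partial_TG$ form a Pfaffian chain of length $2^n$ and degree 2. Thus $G$ is Pfaffian.

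Call a matrix *triangular* if its $(T,S)$ entry vanishes unless $T\subseteq S$. The matrix $Y$ is triangular with diagonal $(\rho_S)$, so it is invertible.

1.3. *Forms.* Let $F$ be a field of characteristic 0 with commuting derivations $\partial_1,\dots,\partial_n$, field of constants $F_0$, and elements $x_j$ with $\partial_ix_j=\delta_{ij}$. All forms below are Kähler differentials in $\Omega_{F/F_0}$. They are evaluated on arbitrary $F_0$-derivations $\delta$ of $F$ by $(a\,db)(\delta)=a\,\delta b$. We write $\iota_\delta$ for contraction, $L_\delta=\iota_\delta d+d\iota_\delta$ for the Lie derivative, and $\nabla_i=L_{\partial_i}$.

A *contact form* is a 1-form vanishing on all the $\partial_i$. The basic example is

$$\omega(a)=da-\sum_i\partial_ia\,dx_i.$$

A contact form is *flat* if every $\nabla_i$ kills it. We use the same words over rings. Differentiating a shortest relation gives the following standard fact.

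(F) If a subspace $N\subseteq\Omega_{F/F_0}$ is stable under the $\nabla_i$, then the $F$-linear relations modulo $N$ among flat forms are spanned by the $F_0$-linear ones.

1.4. Suppose now that $F$ contains the entries of $Y$, and that $F_0$ contains the real constants of 1.2. Define the triangular matrix of contact forms

$$\Theta=Y^{-1}\omega(Y)=Y^{-1}(dY-AY),\qquad A=\sum_iA_i\,dx_i.$$

Since the $\partial_i$ commute and $Y$ is invertible, $dA=A\wedge A$. Hence

$$d\Theta=-\Theta\wedge\Theta,\tag{2}$$

and the entries of $\Theta$ are flat. Let $e_*$ be the matrix with a 1 in position $(\varnothing,[n])$ and zeros elsewhere. From $\omega(Y)=Y\Theta$ we get

$$\Theta(\delta)=e_*\quad\Longrightarrow\quad\omega(G)(\delta)=1.\tag{3}$$

LEMMA 1. *Let $E$ be a field with $F_0\subseteq E\subseteq F$.*

(a) *Let $Q=\sum n_SQ_S$ and $\theta=\sum n_S\Theta_{S,S}$, with integers $n_S$. Then $\theta=0$ if and only if $Q=0$.*

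(b) *If a nonzero derivation $\xi=\sum\xi_i\partial_i$, $\xi_i\in F$, kills $E$, then some $\Theta_{[i],[i]}$ has nonzero image in $\Omega_{F/E}$.*

(c) *$\Theta_{[i-1],[i]}$ is not a multiple of $\Theta_{[i],[i]}-\Theta_{[i-1],[i-1]}$.*

*Proof.* We have $\theta=d\rho/\rho+dQ/2$, where $\rho=\prod\rho_S^{n_S}$. If $Q=0$, then $\rho\in F_0$ and $\theta=0$.

Suppose that $Q$ is transcendental over $E$ and that $\theta$ vanishes in $\Omega_{F/E}$. Then $E(Q,\rho)$ is a function field in one variable in which $d\rho/\rho=-dQ/2$. At a pole of $Q$ the left side has at most a simple pole, while the right side has a multiple pole. This contradiction, which is Ax's argument [A71], gives (a) on taking $E=F_0$. It also gives (b), because $\xi Q_{[i]}\neq0$ for some $i$, and this $Q_{[i]}$ is transcendental over $E$.

For (c), put $\varphi=\rho_{[i]}/\rho_{[i-1]}$. The difference of diagonal entries is $\omega(\varphi)/\varphi$, and (1) gives

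$$\Theta_{[i-1],[i]}=\omega(\Phi(\ell_i))-\Phi(\ell_i)\,\omega(\varphi)/\varphi.$$

By Liouville's theorem on the error integral, $\Phi(\ell_i)$ is transcendental over $F_0(x,\varphi)$. Evaluate on a derivation that kills this field but not $\Phi(\ell_i)$. ∎

1.5. *A commutator.* Fix any field extension of $F_0$. Let $\mathfrak h$ be the space of matrices over it that satisfy all the $F_0$-linear relations holding among the entries of $\Theta$.

LEMMA 2. *Let $\mathfrak h_J$, $J\subseteq[m]$, be subspaces of $\mathfrak h$ such that*

(i) *$\mathfrak h_\varnothing=\mathfrak h$, and $[\mathfrak h,\mathfrak h_J]\subseteq\mathfrak h_J$ for all $J$;*

(ii) *for each $j\leqslant m$ there are $t_j\in\mathfrak h$ and $i=i(j)\in[n]$ such that $(t_j)_{[i],[i]}\neq0$ and $[t_j,\mathfrak h_J]\subseteq\mathfrak h_{J\cup\{j\}}$ for all $J$.*

*Then $e_*\in\mathfrak h_{[m]}$.*

*Proof.* Give position $(T,S)$ the *grade* $Q_S-Q_T$. By Lemma 1(a), for $h\in\mathfrak h$ the difference $h_{S,S}-h_{T,T}$ depends only on this grade. Moreover, we can choose $h$ so that different grades give different values.

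This $h$ has distinct diagonal entries, so conjugation by a unipotent triangular matrix makes it diagonal. Apply that conjugation to everything. It fixes $e_*$ and all diagonals. It also fixes the $([i-1],[i])$ entry of any matrix whose diagonal entries at $[i-1]$ and $[i]$ agree.

Each $\mathfrak h_J$ is stable under $\operatorname{ad}h$, so it now contains the homogeneous components of its members. By Lemma 1(c), $\mathfrak h$ contains an element $e_i$ of grade $\ell_i^2$ with nonzero $([i-1],[i])$ entry. Put

$$b_1=e_1,\qquad b_i=[b_{i-1},e_i].$$

Then $b_i$ has grade $Q_{[i]}$. For $i\geqslant2$, row $\varnothing$ of $e_i$ is zero: the form $\ell_i^2$ has rank one and involves at least two variables, so it is none of the $Q_S$. By induction,

$$(b_i)_{\varnothing,[i]}=(b_{i-1})_{\varnothing,[i-1]}\,(e_i)_{[i-1],[i]}\ne0.$$

The only triangular position of grade $Q_{[n]}$ is $(\varnothing,[n])$. So $b_n$ is a nonzero multiple of $e_*$.

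Let $J_i=\{j:i(j)\leqslant i\}$. We show by induction that $b_i\in\mathfrak h_{J_i}$. By (i), $b_i\in\mathfrak h_{J_{i-1}}$. Suppose that $b_i\in\mathfrak h_J$ and $i(j)=i$. The component of $t_j$ of grade 0 is its diagonal, so the component of $[t_j,b_i]$ of grade $Q_{[i]}$ is $-(t_j)_{[i],[i]}\,b_i$. By (ii), $b_i\in\mathfrak h_{J\cup\{j\}}$. Adding these $j$ one at a time completes the induction, and $J_n=[m]$. ∎

1.6. *Limits of forms.* We need one result on valued fields [GR03, Theorem 6.5.20].

THEOREM 3. *Let $E\subseteq K$ be an extension of valued fields, with valuation rings $O_E\subseteq O$ and with $E$ algebraically closed. Then $\Omega_{O/O_E}$ is torsion-free.*

Residues will be denoted by bars.

LEMMA 4. *Let $K$ be a valued field with valuation ring $O$ and residue field $k$ of characteristic 0. Let $E$ be any subfield, with residue field $\bar E$, and let $b_1,\dots,b_s\in O$.*

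(a) *If $a_\nu\in O$ and $\sum a_\nu\,db_\nu=0$ in $\Omega_{K/E}$, then $\sum\bar a_\nu\,d\bar b_\nu=0$ in $\Omega_{k/\bar E}$.*

(b) *For each $\bar E$-derivation $\bar\delta$ of $k$, there is an $E$-derivation $\delta$ of $K$ such that each $\delta b_\nu$ lies in $O$ and has residue $\bar\delta\bar b_\nu$.*

*Proof.* (a) In characteristic 0, passing to algebraic closures does not affect the vanishing of either form. By Theorem 3 the relation then holds in $\Omega_{O/O_E}$, and we take residues.

(b) Let $R\subseteq K^s$ be the space of relations among the $db_\nu$ in $\Omega_{K/E}$. The possible vectors $(\delta b_\nu)$ form $R^\perp$. Intersecting a subspace with $O^s$ and taking residues preserves its dimension, so $\overline{R^\perp}=\bar R^\perp$. By (a), $(\bar\delta\bar b_\nu)\in\bar R^\perp$. ∎

## 2. THE MAIN RESULT

2.1. Let $\Gamma\subset\mathbb R^{n+1}$ be the graph of $G$ over any nonempty bounded open box $D$.

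THEOREM 5. *Let $X\subseteq\mathbb R^{n+1}\times\mathbb R^l$ be an existential set of arity $n-1$. There is an $\varepsilon>0$ such that no fiber $X_w$ with empty interior comes within distance $\varepsilon$ of every point of $\Gamma$.*

The proof occupies this section. We introduce new variables for subterms, replace $\tau>0$ by $\exists s\,(\tau s^2=1)$, and combine equations by products and sums of squares. This gives

$$X=\{(y_1,\dots,y_{n+1},w):\ g(y,w)=0\text{ for some }y_{n+2},\dots,y_\mu\}.$$

Here $g$ is a polynomial in $y$, $w$ and the functions $f_i(u_j)$, where $f_1,\dots,f_q$ is a Pfaffian chain on $\mathbb R^{n-1}$ and $u_1,\dots,u_m$ are $(n-1)$-tuples of variables. We call the indices $j\leqslant m$ *gates*.

2.2. Let $P$ be the ring of all Pfaffian functions on $\mathbb R^{n-1}$, and let $\mathscr N\subseteq\Omega_{P/\mathbb R}$ be its module of contact forms.

LEMMA 6. *$\mathscr N$ is generated by flat forms, and $d\theta\in\mathscr N\wedge\mathscr N$ for every flat $\theta$.*

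*Proof.* The ring $P$ is closed under exponentials, reciprocals of nowhere vanishing functions, and primitives of closed differential forms on $\mathbb R^{n-1}$.

A nonzero ideal of $P$ that is stable under differentiation equals $P$. Indeed, the derivatives of a nonzero member have no common zero, and they lie in a Noetherian subring. So finitely many of them have no common zero, and the sum of their squares is a unit.

Take any chain $f_1,\dots,f_q$, and let $\mathscr N_i$ be generated by $\omega(f_1),\dots,\omega(f_i)$. This module is stable under the $\nabla_s$, since $\nabla_s\omega(f)=\omega(\partial_sf)$. Suppose inductively that $\mathscr N_{i-1}$ has a basis of flat forms $\theta_\nu$. The annihilator of the cyclic module $\mathscr N_i/\mathscr N_{i-1}$ is stable under differentiation. So either $\mathscr N_i=\mathscr N_{i-1}$, or $\omega(f_i)$ extends the basis. In the second case write

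$$\nabla_s\omega(f_i)=a_s\,\omega(f_i)+\sum_\nu b_{s\nu}\theta_\nu.$$

The $\nabla_s$ commute, so there are $\alpha,\beta_\nu\in P$ with $\partial_s\alpha=a_s$ and $\partial_s\beta_\nu=e^{-\alpha}b_{s\nu}$. The form $e^{-\alpha}\omega(f_i)-\sum\beta_\nu\theta_\nu$ is flat and extends the basis. This proves the first assertion.

For the second, note that $\Omega_{P/\mathbb R}=\mathscr N\oplus\bigoplus_sP\,dz_s$ and $\iota_{\partial_s}d\theta=\nabla_s\theta=0$. ∎

By iterating Lemma 6, choose a countable set $V$ of flat forms with two properties. Its span contains the $\omega(f_i)$ for the chain of 2.1. For $\theta\in V$, the form $d\theta$ is a combination of wedge products of members of $V$.

These forms and identities involve only countably many Pfaffian functions and real constants. Expand the real field by these, and by those occurring in 1.2, in $g$ and in $D$. For the rest of this section, *definable* means definable without parameters in this countable o-minimal language.

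2.3. Suppose that Theorem 5 fails. Definable choice gives definable maps $w(t)$ and $y(x,t)$, for $x\in D$ and $t>0$, such that $X_{w(t)}$ has empty interior and

$$g(y(x,t),w(t))=0,\qquad\lim_{t\to\infty}(y_1,\dots,y_{n+1})(x,t)=(x,G(x)).\tag{4}$$

Fix $x^*\in D$ lying in no definable nowhere dense set. Cell decomposition gives the following principle.

(∗) A definable condition that holds at $(x^*,t)$ for all large $t$ holds on $D'\times(t_0,\infty)$, for some $t_0$ and some open box $D'\ni x^*$.

Let $K$ be the field of germs at $t=\infty$ of the functions $a(x^*,t)$, with $a$ definable. By (∗), differentiation in $x$ gives well-defined commuting derivations $\partial_i$ of $K$. Their constants form the field $K_0$ of germs of definable functions of $t$ alone.

Let $O$ be the valuation ring of bounded germs, and $\mathfrak m$ its ideal of germs tending to 0. Then $O=k\oplus\mathfrak m$, where $k$ consists of the germs independent of $t$. The constants of $k$ form the field $k_0$ of definable reals, which is the residue field of $K_0$. We identify definable functions of $x$ with their values at $x^*$, so 1.4 applies to $F=k$.

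LEMMA 7. (a) *$\partial_i\mathfrak m\subseteq\mathfrak m$. Hence $\partial_i$ preserves $O$ and commutes with taking residues.*

(b) *Let $M\subseteq K^s$ be an $O$-submodule stable under the $\partial_i$. If $a\in K^s$ and $\partial_ia\in M$ for all $i$, then $a\in K_0^s+M$.*

*Proof.* (a) If $a\in\mathfrak m$, then $a(x,t)\to0$ for all $x$ near $x^*$. If $\partial_ia\notin\mathfrak m$, then by (∗) the function $|\partial_ia|$ exceeds a positive rational on some $D'\times(t_0,\infty)$. This contradicts the mean value theorem.

(b) First let $s=1$. By (∗), $\partial_1a$ and $\partial_1^2a$ have constant signs on some $D'\times(t_0,\infty)$, so $|\partial_1a|$ is monotone in $x_1$ there. Choose a rational $c$ close to $x_1^*$, on a side where $|\partial_1a|$ is no larger. Let $a'$ result from substituting $c$ for $x_1$. Then $|a-a'|\leqslant|\partial_1a|$ in $K$, so $a-a'\in M$.

Since $M$ is stable, $a'$ again satisfies the hypothesis. It does not depend on $x_1$. Repeating the step for $x_2,\dots,x_n$, we arrive at an element of $K_0$.

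For $s>1$, apply this case to the first coordinate of $a$ and the first projection of $M$. After subtracting a constant vector and a member of $M$, we have $a_1=0$, and still $\partial_ia\in M$. Now apply induction to $M\cap(0\times K^{s-1})$. ∎

2.4. Let $\Lambda\subseteq\Omega_{K/K_0}$ be the $O$-module generated by the $db$, $b\in O$. By Lemma 4(a) there is a well-defined map

$$\lim:\Lambda\to\Omega_{k/k_0},\qquad a\,db\mapsto\bar a\,d\bar b.$$

It commutes with the $\nabla_i$ by Lemma 7(a).

Regard $y$, $w$ and the $u_j$ as tuples from $K$. Let $V_j$ be the set of forms obtained by substituting $u_j$ into the members of $V$. They are contact forms by the chain rule. Their differentials are combinations of wedge products of members of $V_j$, so they are flat. For $J\subseteq[m]$ put

$$N_J=\sum_{j\in J}KV_j,\qquad B_J=\lim(\Lambda\cap N_J).$$

Thus $B_J$ records the contact relations which the gates in $J$ impose in the limit. It is a $k$-space of contact forms, stable under the $\nabla_i$, and $B_\varnothing=0$.

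LEMMA 8. $\omega(G)\in B_{[m]}$.

*Proof.* Let $\mathscr A$ be the $k_0$-algebra of functions generated by the variables $y,w$ and the $f_i(u_j)$. It is Noetherian and closed under differentiation. Let $I$ be the kernel of the evaluation map $\mathscr A\to K$, so that $g\in I$. The weights lie in $K_0$, so for $h\in I$ we have

$$\sum_\nu\frac{\partial h}{\partial y_\nu}\,dy_\nu\in N_{[m]}.\tag{5}$$

Let $W$ be the common kernel of these $y$-gradients, over the fraction field of $\mathscr A/I$.

Suppose that the projection of $W$ to the first $n+1$ coordinates is onto. Clearing denominators, we find $n+1$ vector fields in the $y$-directions, with coefficients in $\mathscr A$, which preserve $I$ and whose projections have determinant $\Delta\notin I$. Fix a large real $t$. At $(y(x^*,t),w(t))$, a finite set of generators of $I$ vanishes and $\Delta$ does not. Along each vector field the generators satisfy a homogeneous linear differential system, so the flows preserve their zero set. Composing the flows and projecting, we obtain an open subset of $X_{w(t)}$. This is a contradiction.

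So the projection is not onto, and a combination of the forms (5) equals $\sum_{\nu\leqslant n+1}b_\nu\,dy_\nu$, with $b\ne0$. Scale it so that the $b_\nu$ lie in $O$ but not all in $\mathfrak m$. By (4),

$$\sum_{i\leqslant n}\bar b_i\,dx_i+\bar b_{n+1}\,dG\in B_{[m]}.$$

This is a contact form, so $\bar b_i=-\bar b_{n+1}\partial_iG$. Hence $\bar b_{n+1}\ne0$, and the form equals $\bar b_{n+1}\omega(G)$. ∎

2.5. We now use the bound on the arity. Since $u_j$ has only $n-1$ entries, they are all killed by some nonzero $K$-linear combination $\xi_j$ of the $\partial_i$. Scale it so that its coefficients lie in $O$ but not all in $\mathfrak m$, and let $E_j=\ker\xi_j$.

The field $E_j$ contains $K_0$ and the values at $u_j$ of the Pfaffian functions in our language. Hence every $E_j$-derivation of $K$ kills $V_j$. Also, the residue $\bar\xi_j$ is nonzero and kills $\bar E_j$.

LEMMA 9. *Let $\theta\in B_J$ be flat, and let $\bar\delta$ be a $k_0$-derivation of $k$. Then $\iota_{\bar\delta}d\theta\in B_J$. If $\bar\delta$ kills $\bar E_j$, then $\iota_{\bar\delta}d\theta\in B_{J\setminus\{j\}}$.*

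*Proof.* Write $\theta=\lim\sum_{\nu\leqslant s}a_\nu\theta_\nu$, with $a_\nu\in K$ and $\theta_\nu\in\bigcup_{j'\in J}V_{j'}$. Let $M$ be the module of all $c\in K^s$ for which $\sum c_\nu\theta_\nu$ lies in $\Lambda$ and has limit 0. The $\theta_\nu$ are flat, so $M$ is stable under the $\partial_i$. The form $\theta$ is flat, so $\partial_ia\in M$. By Lemma 7(b) we may therefore take all the $a_\nu$ in $K_0$.

Put $\eta=\sum a_\nu\theta_\nu$. Since $\eta\in\Lambda$, we can also write $\eta=\sum\alpha_\lambda\,d\beta_\lambda$ with $\alpha_\lambda,\beta_\lambda\in O$. Use Lemma 4(b) to lift $\bar\delta$, on these finitely many elements, to a derivation $\delta$ of $K$. We lift over $K_0$ for the first assertion and over $E_j$ for the second. Since $da_\nu=0$,

$$\sum_\lambda(\delta\alpha_\lambda\,d\beta_\lambda-\delta\beta_\lambda\,d\alpha_\lambda)=\iota_\delta d\eta=\sum_\nu a_\nu\,\iota_\delta d\theta_\nu.$$

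The left side lies in $\Lambda$ and has limit $\iota_{\bar\delta}d\theta$. If $\theta_\nu\in V_{j'}$, then $\iota_\delta d\theta_\nu\in KV_{j'}$, so the right side lies in $N_J$. If $\delta$ kills $E_j$, the terms with $j'=j$ vanish. ∎

*Conclusion of Proof of Theorem 5.* Put

$$\mathfrak h_J=\{\Theta(\gamma):\ \gamma\text{ is a }k_0\text{-derivation of }k\text{ that kills }B_J\}.$$

By (F), this space is cut out by the linear functionals $\lambda$ with coefficients in $k_0$ for which $\lambda(\Theta)\in B_J$. In particular, $\mathfrak h_\varnothing$ is the space $\mathfrak h$ of 1.5, taken over $k$. By (2),

$$\lambda\big([\Theta(\bar\delta),\Theta(\gamma)]\big)=-\big(\iota_{\bar\delta}\,d\lambda(\Theta)\big)(\gamma).\tag{6}$$

Suppose that $\gamma$ kills $B_J$. By Lemma 9, the right side of (6) vanishes whenever $\lambda(\Theta)\in B_J$. This proves condition (i) of Lemma 2.

By Lemma 1(b), for each $j$ there are an index $i$ and a derivation $\bar\delta_j$ killing $\bar E_j$ such that $\Theta_{[i],[i]}(\bar\delta_j)\ne0$. For $\bar\delta=\bar\delta_j$, Lemma 9 shows that the right side of (6) vanishes whenever $\lambda(\Theta)\in B_{J\cup\{j\}}$. This proves (ii), with $t_j=\Theta(\bar\delta_j)$.

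Lemma 2 now gives a derivation $\gamma$ that kills $B_{[m]}$ and has $\Theta(\gamma)=e_*$. Then $\omega(G)(\gamma)$ equals 1 by (3), and equals 0 by Lemma 8. This contradiction proves the theorem. ∎

## 3. APPLICATIONS

3.1. *Finite samples.* A network with a single $G$-node recognizes the concept

$$C=\{(x,z)\in\mathbb R^{n+1}:G(x)-z>0\}.$$

THEOREM 10. *Let $\Psi(v,w)$ be a formula of arity $n-1$, with $v\in\mathbb R^{n+1}$. There is a finite set $S\subset\mathbb Q^{n+1}$, disjoint from the boundary of $C$, such that for every real $w$,*

$$\{v\in S:\Psi(v,w)\}\ne S\cap C.$$

*Proof.* Let $\tau_1,\dots,\tau_s$ be the terms of $\Psi$. Let $X_w$ be the union of the zero sets of those $\tau_i(\cdot,w)$ that are not identically zero. Then $X$ is existential of arity $n-1$, and its fibers have empty interior by analyticity.

Take $\varepsilon$ from Theorem 5, and take a finite $\varepsilon/3$-net of $\Gamma$. Within $\varepsilon/3$ of each net point choose two rational points, one strictly above the graph of $G$ and one strictly below. Let $S$ consist of all these points.

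If some $w$ labels $S$ correctly, then $\Psi(\cdot,w)$ changes its truth value on the segment joining each pair. Each such segment therefore meets $X_w$. So $X_w$ comes within $\varepsilon$ of every point of $\Gamma$, a contradiction. ∎

Applied to the graph of a network output $\tau$ of arity $n-1$, Theorem 5 also gives

$$\inf_w\ \sup_{x\in D}|\tau(x,w)-G(x)|>0.$$

Analyticity of the activations would not be enough for these conclusions. With a suitable analytic univariate activation, one fixed architecture approximates every continuous function on a cube [MP99].

3.2. *Definability.* Let $\mathbb R_r$ be the real field expanded by all Pfaffian functions of at most $r$ variables. Definitions may now use real parameters. We quote two results, which are needed only here.

(a) Wilkie's approximation theorem [W99, Section 3], applied to the existential sets of arity $r$, gives the following. If a compact set $H$ with empty interior is definable in $\mathbb R_r$, then there is an existential set $X$ of arity $r$ such that, for each $\varepsilon>0$, some fiber $X_w$ with empty interior comes within $\varepsilon$ of every point of $H$.

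(b) In an o-minimal expansion of the real field, the real points of a set definable in an elementary extension form a definable set [MS94].

THEOREM 11. *No restriction of $G$ to a nonempty open box is definable in $\mathbb R_{n-1}$. Hence each of $\mathbb R_2,\mathbb R_3,\dots$ defines strictly more sets than its predecessor. Moreover, for every first-order formula $\Psi(v,w)$ of $\mathbb R_{n-1}$, there is a finite sample labeled by $C$ that no $w$ fits.*

*Proof.* If $\Gamma$ were definable, (a) applied to its closure would contradict Theorem 5. If $\Psi$ fitted every finite sample, then by compactness some $w$ in an elementary extension would label all real points correctly. By (b), $C$ would be definable, and so would $G$. ∎

The last assertion covers architectures that also use thresholds, rectified linear units, division, softmax of any width, equilibrium equations, or optimization over hidden variables.

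3.3. *Arbitrary covariance matrices.* Drop the Assumption of 1.2, and let $r$ be the size of the largest connected component of the graph. Then $G$ is a product of normal distribution functions of at most $r$ variables each. Fixing the variables outside a largest component recovers that factor, up to a constant. So $r$ is the least positive integer for which $G$ is definable in $\mathbb R_r$.

## 4. APPLICATION TO NETWORKS WITH ARBITRARY SMOOTH ACTIVATIONS

4.1. For exact representation, the activations need not be Pfaffian. Call a function $y_1$ an *implicit superposition of arity $r$* near $x^0$ if it is a component of a $C^\infty$ solution $y(x)$ of a system

$$g_1(x,y)=\dots=g_\mu(x,y)=0,\qquad\det\frac{\partial g}{\partial y}(x^0,y(x^0))\ne0.\tag{7}$$

Here the $g_\nu$ are polynomials in $x$, $y$ and $\varphi_1(u_1),\dots,\varphi_m(u_m)$. Each $u_j$ is a tuple of at most $r$ of the variables, and the $\varphi_j$ are arbitrary $C^\infty$ germs. A feedforward network gives such a system, with variables for the inputs and outputs of its nodes.

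THEOREM 12. *$G$ is not an implicit superposition of arity $n-1$ near any point.*

4.2. Suppose that it is. Replace all functions of $x$ by their Taylor series at $x^0$, and embed $\mathbb R[[x-x^0]]$ in a differentially closed field $U$ with $n$ commuting derivations. Thus any finite system of differential equations over $U$ that is solvable in an extension is solvable in $U$. Let $U_0$ be the field of constants. Let $\mathfrak g$ be the Lie algebra of $U_0$-derivations of $U$ that commute with all the $\partial_i$.

The next lemma is a variant of Kolchin's extension theorem for such derivations [K85, Chapter 0].

LEMMA 13. *Let $N\subseteq\Omega_{U/U_0}$ be a subspace stable under the $\nabla_i$. Let $\theta_1,\dots,\theta_s$ be flat forms that are $U_0$-independent modulo $N$, and let $c_1,\dots,c_s\in U_0$. Then some $\delta\in\mathfrak g$ kills $N$ and has $\theta_\nu(\delta)=c_\nu$ for all $\nu$.*

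*Proof.* Let $\mathscr D=U[\partial_1,\dots,\partial_n]$, acting on forms through the $\nabla_i$. The members of $\mathfrak g$ are the $\mathscr D$-linear maps $\Omega_{U/U_0}\to U$. By (F), our data define such a map on $N\oplus\bigoplus U\theta_\nu$. So it suffices to show that $U$ is an injective $\mathscr D$-module.

We use Baer's criterion. Let $h:I\to U$ be $\mathscr D$-linear, where $I$ is a left ideal, necessarily finitely generated. Extend $h$ to a $U$-linear map $\lambda:\mathscr D\to U$. Embed $U$ in $U[[\zeta_1,\dots,\zeta_n]]$, with derivations $\partial/\partial\zeta_i$, by $a\mapsto\sum_\alpha(\partial^\alpha a)\zeta^\alpha/\alpha!$. The map

$$R\mapsto\sum_\alpha\lambda(\partial^\alpha R)\,\zeta^\alpha/\alpha!$$

is then $\mathscr D$-linear and extends $h$. Its value $a$ at 1 solves the equations $Ra=h(R)$, $R\in I$. These equations therefore have a solution in $U$. ∎

Fix a gate $j$. Let $v$ be a maximal subtuple of $u_j$ with linearly independent gradients. Let $E_j$ be the field of all $a\in U$ for which $\operatorname{grad}a=\sum_sa_s\operatorname{grad}v_s$ with some $a_s\in U$. Let $N_j$ be the $U$-span of the contact forms

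$$\kappa(a)=da-\sum_sa_s\,dv_s,\qquad a\in E_j.$$

LEMMA 14. *$N_j$ is stable under $L_\gamma$ for every $\gamma\in\mathfrak g$, and in particular under the $\nabla_i$. Hence the members of $\mathfrak g$ that kill $N_j$ form an ideal $\mathfrak g_j$.*

*Proof.* Equality of mixed derivatives gives $\sum\operatorname{grad}a_s\wedge\operatorname{grad}v_s=0$. By Cartan's lemma, $a_s\in E_j$ and $(a_s)_{s'}=(a_{s'})_s$. So $d\kappa(a)=\sum dv_s\wedge\kappa(a_s)$. With $b=\kappa(a)(\gamma)$ and $c_s=\kappa(a_s)(\gamma)$, this gives

$$L_\gamma\kappa(a)=\sum_s(\gamma v_s)\,\kappa(a_s)+\Big(db-\sum_sc_s\,dv_s\Big).$$

The left side is a contact form, because $\gamma$ commutes with the $\partial_i$. Hence so is the last bracket. This says that $b\in E_j$ and that the bracket equals $\kappa(b)$.

The second assertion follows from $\eta([\gamma,\delta])=\gamma(\eta(\delta))-(L_\gamma\eta)(\delta)$, applied to $\eta\in N_j$. ∎

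*Conclusion of Proof of Theorem 12.* For $\delta\in\mathfrak g$ the matrix $\Theta(\delta)$ is constant, since $\Theta$ is flat. By (2), $\delta\mapsto\Theta(\delta)$ is a homomorphism of Lie algebras. By Lemma 13, its image is the space $\mathfrak h$ of 1.5, taken over $U_0$. Put

$$\mathfrak h_J=\Theta\Big(\bigcap_{j\in J}\mathfrak g_j\Big).$$

Condition (i) of Lemma 2 follows from Lemma 14.

The tuple $v$ has fewer than $n$ entries, so a nonzero combination of the $\partial_i$ kills $E_j$. The space $N_j$ maps to zero in $\Omega_{U/E_j}$. By Lemma 1(b), some $\Theta_{[i],[i]}$ therefore lies outside $N_j$. Lemma 13 gives $\delta_j\in\mathfrak g_j$ with $\Theta_{[i],[i]}(\delta_j)=1$. Since the $\mathfrak g_j$ are ideals, (ii) holds with $t_j=\Theta(\delta_j)$.

By Lemma 2 and (3), some derivation kills every $N_j$ but does not kill $\omega(G)$. On the other hand, the chain rule puts $\varphi_j(u_j)$ in $E_j$, and

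$$d\big(\varphi_j(u_j)\big)-\sum_s(\partial_s\varphi_j)(u_j)\,du_{j,s}\in N_j.$$

Applying $\omega$ to (7) and inverting the Jacobian, we get $\omega(G)=\omega(y_1)\in\sum_jN_j$. This is a contradiction. ∎

4.3. *Tables of the normal distribution.* Owen [O56] reduced bivariate normal probabilities to univariate functions and one function of two variables. Steck [S58] reduced trivariate probabilities to these and one function of three variables. Theorem 12 shows that neither number of variables can be lowered by any finite formula in smooth functions, even for a single covariance matrix satisfying the Assumption.

## 5. HOW FAST MUST THE ARCHITECTURE GROW?

Fix finitely many Pfaffian activations of fewer than $n$ variables, and bound the degrees of the node polynomials. By Theorem 5, the number of nodes needed to approximate $G$ within $\varepsilon$ tends to infinity as $\varepsilon\to0$. Our proof gives no rate, and no bound on the size of the sample in Theorem 10. A quantitative version would have to replace Lemma 4 by an estimate.

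We also do not know whether Theorem 12 is stable under limits. Can $G$ be a $C^\infty$ limit of networks of bounded size and arity $n-1$, if their smooth activations are allowed to vary?
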